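# A short proof of the bias expansion for skewed local linear regression using the gamma kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the $O(b^2)$ bias expansion that Funke and Hirukawa (2021) obtain for the skewed local linear estimator with a gamma kernel, where $b$ is the smoothing parameter. The design density is replaced by a function conjugate to the kernel. Each local fit then becomes a least squares problem under a gamma distribution and has a closed-form solution. The expansion is shown to hold almost surely for the bias conditional on the regressors, under the original conditions: random sampling, a locally positive design density, local Hölder continuity of its second derivative and of the fourth derivative of the regression curve, $b\to0$ and $nb^3\to\infty$. Design points tending to the origin are also covered, provided that the estimator is defined and the local conditions hold at the origin. The expansion holds in mean under an extra moment condition. For a locally continuous and integrable error variance, the published constant in the conditional variance at a fixed design point is corrected.

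*JEL classification:* C13, C14

*Keywords:* Bias correction; Conjugacy; Gamma kernel; Local linear regression; Skewing

## 1. Introduction

This paper aims to simplify the proof of the main result of Funke and Hirukawa (2021, Theorem 1; "FH" hereinafter). That result concerns local linear ("LL") regression with the gamma kernel of Chen (2000). At a fixed design point the LL estimator has a bias of order $b$ (Chen, 2002). FH adapt the skewing method of Choi and Hall (1998), which averages one centered and two shifted LL fits. They show that the bias falls to order $b^2$ and identify its coefficient.

To our knowledge, FH give the only earlier proof. Following Choi (1998), they write the expectation of a shifted fit as a ratio of quadratic expressions in six kernel-weighted moments. They expand each moment at the shifted point, and then expand the ratio again at the design point. The algebra of the last stage is left to the reader, and the stochastic remainder is taken over from Chen (2002). Moment expansions are also the method in related work, such as the first-order analysis of Dirichlet kernels by Genest and Ouimet (2024).

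Our proof needs none of these expansions. To the required accuracy, the bias depends on the design density only through its value and first two derivatives at the design point. These three numbers can be matched by a multiple of $u^pe^{-qu}$, and the product of such a function with a gamma kernel is proportional to a gamma density. The bias coefficient then follows from the central moments of one gamma variable, in a few lines that are displayed in full. A single comparison of five averages controls both the replacement error and the sampling error. The only outside tools are Taylor's and Stirling's formulas, Bernstein's inequality, the Borel–Cantelli lemma and the strong law of large numbers.

The conjugacy of the gamma family is classical. Local approximation of a density by a parametric family is the theme of Hjort and Jones (1996), and Hagmann and Scaillet (2007) combine parametric starts with gamma kernels. In those papers the parametric family is part of a density estimator. Here it appears only in the proof, and the estimator is exactly that of FH. Their extension to the beta kernel is not considered.

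Section 2 defines the estimator and states the results, and Section 3 concludes. Proofs are collected in the Appendix. The proof of the main theorem consists of Sections A.1 and A.2 alone.

The following notation is used. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Limits are taken as $n\to\infty$, and "a.s." means almost surely. The functions $f$, $m$ and their derivatives are evaluated at the design point $x$ when no argument is shown.

## 2. The Estimator and Its Large-Sample Properties

### 2.1. The Estimator

Let $X\ge0$ have density $f$, and let $m(u)=E(Y|X=u)$. For $z\ge0$, the gamma kernel is

$$K_z(u)=\frac{u^{z/b}e^{-u/b}}{b^{z/b+1}\Gamma(z/b+1)},\qquad u\ge0.$$

Fit a line to the data $(X_i,Y_i)$ by least squares with weights $K_z(X_i)$, and denote its value at $x$ by $\hat m(x|z)$. The line is a.s. unique for $n\ge2$. Fix $\lambda>0$ and put

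$$\rho=1+\frac1{2\lambda},\qquad h=\sqrt{xb}.$$

With the weights and shifts of FH, the skewed estimator is

$$\tilde m_\lambda(x)=\frac{\lambda\,\hat m(x|x-\sqrt\rho\,h)+\hat m(x|x)+\lambda\,\hat m(x|x+\sqrt\rho\,h)}{2\lambda+1}.$$

It is defined when $x\ge\rho b$. Write $\langle\cdot\rangle$ for the average over $\delta=-\sqrt\rho\,h,\ 0,\ \sqrt\rho\,h$ with weights proportional to $\lambda,1,\lambda$. Then $\tilde m_\lambda(x)=\langle\hat m(x|x+\delta)\rangle$, and

$$\langle\delta\rangle=\langle\delta^3\rangle=0,\qquad\langle\delta^2\rangle=xb,\qquad\langle\delta^4\rangle=\rho x^2b^2.\tag{1}$$

The limit case $\lambda=\infty$, with $\rho=1$ and weights $1/2,0,1/2$, is covered by the same proofs.

### 2.2. Convergence Properties

#### 2.2.1. Regularity Conditions

Two kinds of design point are treated together. By "fixed $x$" we mean $x=x_0>0$, which is the setting of Theorem 1 in FH. By "vanishing $x$" we mean $x=x_n\to x_0=0$ with $x\ge\rho b$. This includes the boundary points, $x/b\to\kappa$, at which the estimator is defined.

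**Assumption 1.** The pairs $(Y_i,X_i)$, $i\ge1$, are i.i.d. copies of $(Y,X)$, and $E|Y|<\infty$.

**Assumption 2.** $f(x_0)>0$. On a compact interval $I$ that is a neighborhood of $x_0$ in $\mathbb R_+$, the derivatives $f^{(2)}$ and $m^{(4)}$ are Hölder continuous of order $\varsigma\in(0,1]$.

**Assumption 3.** $b\to0$ and $nb^3\to\infty$.

These are the conditions of FH, without the one on the error variance, which the bias does not involve. Integrability of $Y$ is implicit in their definition of $m$. No smoothness is assumed outside $I$.

#### 2.2.2. Bias Approximation

FH state their approximation conditionally. As in Choi and Hall (1998), we take the conditioning to be on the regressors $\mathbf X=(X_1,\dots,X_n)$, and write

$$D_n=E\{\tilde m_\lambda(x)|\mathbf X\}-m(x).$$

**Theorem 1.** *Under Assumptions 1–3, for fixed or vanishing $x$,*

$$D_n=\mathcal B_\lambda(x)b^2+o(b^2)\quad a.s.,$$

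*where*

$$\mathcal B_\lambda(x)=-\left[\left\{1+2x\frac{f^{(1)}}f+\frac{x^2}2\frac{f^{(2)}}f\right\}m^{(2)}+x\left\{\frac53+x\frac{f^{(1)}}f\right\}m^{(3)}+\frac{x^2}4\left(1+\frac1{4\lambda}\right)m^{(4)}\right].$$

The expansion survives averaging over the regressors if a global condition is added.

**Proposition 1.** *In the setting of Theorem 1, suppose that the line through $(X_1,m(X_1))$ and $(X_2,m(X_2))$ has square-integrable slope and intercept. Then $E|D_n-\mathcal B_\lambda(x)b^2|=o(b^2)$. In particular,*

$$E\{\tilde m_\lambda(x)\}-m(x)=\mathcal B_\lambda(x)b^2+o(b^2)$$

*whenever the expectation on the left exists.*

The added condition holds, for example, if $m$ is Lipschitz and $EX^2<\infty$.

**Remark 1.** Under Assumptions 1–3 alone the unconditional bias need not exist, so Theorem 1 has to be read conditionally. To see this, take $u_0$ to the right of $I$ and $m(u)=\max(u-u_0,0)^{1/2}$. Choose $f$ so that $\Pr(u_0<X<u_0+\eta)=c/\log(1/\eta)$ for small $\eta$. If all $n$ regressors fall in this interval, every least squares line through the points $(X_i,m(X_i))$ has slope at least $1/(2\sqrt\eta)$. Hence $|D_n|\ge c\eta^{-1/2}$ with probability at least $\{c/\log(1/\eta)\}^n$. Letting $\eta\to0$ gives $E|D_n|=\infty$ for every $n\ge2$.

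#### 2.2.3. Variance Approximation

The estimates used for Theorem 1 also give the variance. Let $\sigma^2(u)=Var(Y|X=u)$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\sigma^2$ be continuous on $I$, and let $E\sigma^2(X)<\infty$. For fixed or vanishing $x$, $Var\{\tilde m_\lambda(x)|\mathbf X\}=O\{(nh)^{-1}\}$ a.s. For fixed $x$,*

$$nb^{1/2}\,Var\{\tilde m_\lambda(x)|\mathbf X\}\to V(\lambda)\frac{\sigma^2(x)}{2\sqrt{\pi x}\,f(x)}\quad a.s.,$$

*where*

$$V(\lambda)=\frac{1+\lambda^2(2+\rho)+2\lambda(2+\rho)e^{-\rho/4}+\lambda^2(2+3\rho+2\rho^2)e^{-\rho}}{(2\lambda+1)^2}.$$

**Remark 2.** Theorem 2 of FH has $5/2$ in place of $V(\lambda)$. That value results if both exponentials above are replaced by one, and these factors are absent from the covariances in their Section A.4. As printed there, the covariance of the two shifted fits exceeds their common variance, which is impossible. The correct values include $V(1)\approx1.31$ and $V(\infty)=3/4+7/(4e)\approx1.39$. Moreover, $V(\lambda)/(2\sqrt\pi)$ equals the variance factor of Choi and Hall (1998) for the Gaussian kernel; see equation (7) of Nishida (2017). The pointwise rate $n^{-4/9}$ reported by FH is unaffected.

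## 3. Conclusion

The bias of the gamma skewed estimator can be computed as if the design density were conjugate to the kernel. This reduces the coefficient found by FH to the moments of a gamma distribution and the four identities in (1). The resulting proof gives the conditional expansion almost surely under their assumptions, and it treats fixed and vanishing design points at once.

## Appendix

Throughout, $n$ is large, $\delta$ is one of the three shifts, and

$$z=x+\delta,\qquad K=K_z,\qquad t=(u-x)/h.$$

Note that $b\le h\le x$ and $h=O(b^{1/2})$. For fixed $x$, shrink $I$ if necessary so that $0\notin I$.

### A.1. A Preliminary Lemma

**Lemma A.1.**

*(i) Let $U$ be a gamma variable with scale $s=O(b)$, variance $v=O(b)$ and mean $x+d$, where $d=O(b^{1/2})$. Let $A_k$ be the value at $x$ of the least squares line of $(U-x)^k$ on $U$. Then*

$$A_2=v-d^2-2sd,$$
$$A_3=2sv-6sd^2-2d^3+O(b^{5/2}),$$
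$$A_4=3v^2-6d^2v-3d^4+O(b^{5/2}).$$

*(ii) Let $w(u)$ be a positive multiple of $u^{y/s}e^{-u/s}$, where $0\le y=x+O(h)$ and $0<s=O(b)$. Then $w(u)\le Cw(y)e^{-c|t|}$ for all $u>0$.*

*Proof.* (i) Put $W=U-EU$. The central moments of the gamma distribution are

$$\mu_2=v,\qquad\mu_3=2sv,\qquad\mu_4=3v^2+6s^2v,\qquad\mu_5=20sv^2+24s^3v.$$

The least squares line of $W^j$ is $\mu_j+(\mu_{j+1}/v)W$, and $U=x$ corresponds to $W=-d$. For $j=0,\dots,4$ the fitted values at $x$ are therefore

$$1,\qquad-d,\qquad v-2sd,\qquad2sv-3dv+O(b^{5/2}),\qquad3v^2+O(b^{5/2}).$$

Substitute these for $W^0,\dots,W^4$ in the binomial expansion of $(U-x)^k=(d+W)^k$.

(ii) Put $\omega=(\sqrt u-\sqrt y)/\sqrt s$. The inequality $\log(u/y)\le2(\sqrt{u/y}-1)$ gives $w(u)\le w(y)e^{-\omega^2}$, and for $y=0$ this holds with equality. Since $u-y=2\sqrt{ys}\,\omega+s\omega^2$, and both $\sqrt{ys}$ and $s$ are $O(h)$, we have $|t|\le C(1+\omega^2)$. □

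### A.2. Proof of Theorem 1

The proof has three steps:

1. Approximate $f$ by a function $g$ for which $Kg$ is proportional to a gamma density.
2. Compute the bias when the design is $g$ and $m$ is a quartic.
3. Show that the actual bias differs from this by $o(b^2)$.

**Step 1.** Define

$$g(u)=f(x)(u/x)^pe^{-q(u-x)},\qquad q=\frac px-\frac{f^{(1)}}f,\qquad a=1+x\frac{f^{(1)}}f.$$

Take $p=-x^2(\log f)^{(2)}(x)$ for fixed $x$, and $p=0$ for vanishing $x$. In both cases $p$, $q$ and $a$ are bounded, and

$$p=(a-1)^2-x^2f^{(2)}/f+o(1).\tag{A.1}$$

The functions $f$ and $g$ agree at $x$ to second order for fixed $x$, and to first order for vanishing $x$. Hence, on $I$,

$$|f(u)-g(u)|\le\begin{cases}C|u-x|^{2+\varsigma}&\text{for fixed }x,\\C|u-x|^2&\text{for vanishing }x.\end{cases}\tag{A.2}$$

The product $Kg$ is a multiple of $u^{y/s}e^{-u/s}$, with $s=b/(1+qb)>0$ and $y=(z+pb)/(1+qb)\ge0$. It is thus proportional to a gamma density with scale $s$, mean $x+d=y+s$ and variance $v=s(y+s)$. Because $1+p-qx=a$,

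$$s=\frac b{1+qb},\qquad d=\frac{\delta+ab}{1+qb},\qquad v=\frac{b\{x+\delta+(1+p)b\}}{(1+qb)^2}.\tag{A.3}$$

**Step 2.** Let $P(u)=\sum_{k=2}^4m^{(k)}(u-x)^k/k!$. The least squares line of $P$ under the weight $Kg$ takes at $x$ the value

$$A=\sum_{k=2}^4m^{(k)}A_k/k!.$$

Insert (A.3) in Lemma A.1(i) and average by means of (1). For $k=2$ we obtain the exact identity

$$(1+qb)^2\langle A_2\rangle=\big\langle b\{x+\delta+(1+p)b\}-(\delta+ab)^2-2b(\delta+ab)\big\rangle=(1+p-a^2-2a)b^2.$$

For $k=3,4$, dropping the factors $1+qb$ costs $O(b^{5/2})$. Using (A.1) for $k=2$, we find that up to $o(b^2)$,

$$\langle A_2\rangle=-\{4a-2+x^2f^{(2)}/f\}\,b^2,$$
$$\langle A_3\rangle=(2-6-6a)\,xb^2,$$
$$\langle A_4\rangle=(3-6-3\rho)\,x^2b^2.$$

Therefore

$$\langle A\rangle=-\left[\left\{2a-1+\frac{x^2f^{(2)}}{2f}\right\}m^{(2)}+x\left(a+\frac23\right)m^{(3)}+\frac{1+\rho}8x^2m^{(4)}\right]b^2+o(b^2).$$

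By the definitions of $a$ and $\rho$, this is $\mathcal B_\lambda(x)b^2+o(b^2)$.

**Step 3.** Put $r(u)=m(u)-m(x)-m^{(1)}(x)(u-x)$ and

$$\psi=(1,\ t,\ t^2,\ r/h^2,\ tr/h^2),\qquad\bar\psi=(1,\ t,\ t^2,\ P/h^2,\ tP/h^2).$$

Define two vectors, with coordinates indexed from 0 to 4, by

$$S=\frac1n\sum_{i=1}^nK(X_i)\psi(X_i),\qquad\bar S=\int_0^\infty Kg\,\bar\psi\,du.$$

Least squares reproduces lines, so the normal equations give

$$E\{\hat m(x|z)|\mathbf X\}-m(x)=h^2F(S),\qquad A=h^2F(\bar S),\qquad F(S)=\frac{S_2S_3-S_1S_4}{S_0S_2-S_1^2}.$$

Since $h^2=xb$, it suffices to prove that $F(S)-F(\bar S)=o(b/x)$ a.s.

We first bound the weights. From $\sqrt\rho\,h\le(x+\rho b)/2$ we get $z+b\ge x/(2\rho)$. Stirling's formula then gives $\max K=K(z)\le C\{b(z+b)\}^{-1/2}\le C/h$. As $g(y)$ is bounded, Lemma A.1(ii), applied to $K$ and to $Kg$, yields

$$K(u)+K(u)g(u)\le Ch^{-1}e^{-c|t|}.\tag{A.4}$$

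Hence every power of $|t|$ has a bounded integral against $K$ and $Kg$. We also have $|\bar\psi|\le C(1+|t|)^5$ everywhere and $|\psi|\le C(1+|t|)^3$ on $I$. The difference $S-\bar S$ has three sources.

*(a) Points outside $I$.* There $1/h\le C|t|$, so $|\psi(u)|\le C(1+|t|)^4\{1+|m(u)|\}$. By (A.4), these points contribute at most $Ce^{-c/h}M_n\le Cb^2M_n$ to $S$ and $\bar S$, where $M_n=1+n^{-1}\sum_i|m(X_i)|$.

*(b) Replacement on $I$.* By (A.2) and the Taylor bound $|r-P|\le C|u-x|^{4+\varsigma}$,

$$|f\psi-g\bar\psi|\le f|\psi-\bar\psi|+|f-g||\bar\psi|\le o(b)(1+|t|)^8$$

uniformly on $I$. Here we used that $h^{2+\varsigma}=o(b)$, and that $h^2=o(b)$ for vanishing $x$. Thus $\int_IK|f\psi-g\bar\psi|\,du=o(b)$.

*(c) Sampling on $I$.* The vectors $K(X_i)\psi(X_i)\mathbf 1\{X_i\in I\}$ have mean $\int_IKf\psi\,du$. By (A.4), each coordinate is bounded by $C/h$ and has second moment at most $C/h$. Bernstein's inequality states that an average of $n$ i.i.d. variables, each within $L$ of its mean and with variance at most $\tau$, deviates from the mean by more than $\eta$ with probability at most $2\exp\{-n\eta^2/(2\tau+2L\eta/3)\}$. Fix $\varepsilon\in(0,1)$ and take $\eta=\varepsilon b/x\le1$. Let $\Omega_n$ be the event that such a deviation occurs for one of the five coordinates and three shifts. Since $x$ is bounded and $b\ge n^{-1/3}$ eventually,

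$$\Pr(\Omega_n)\le30\exp(-c\varepsilon^2nb^{5/2})\le30\exp(-c\varepsilon^2n^{1/6}).\tag{A.5}$$

Adding (a)–(c), we have for large $n$ and outside $\Omega_n$,

$$|S-\bar S|\le C\varepsilon(b/x)M_n,\tag{A.6}$$

where $C$ does not depend on $\varepsilon$. The bounds (A.5) are summable, and $M_n$ is a.s. bounded by the strong law. As $\varepsilon$ is arbitrary, the Borel–Cantelli lemma gives $S-\bar S=o(b/x)$ a.s.

Finally, (A.4) shows that $\bar S$ is bounded. It also gives $\bar S_0=f(x)+O(h)$, because $\int K=1$ and $|g(u)-f(x)|\le Ch|t|$ on $I$. The denominator of $F(\bar S)$ equals $\bar S_0^2v/h^2$, which is bounded away from zero by (A.3) and $z+b\ge x/(2\rho)$. So $F$ has a bounded gradient on a ball of fixed radius around $\bar S$, and $F(S)-F(\bar S)=o(b/x)$ a.s. □

### A.3. Proof of Proposition 1

The first three coordinates of $\psi$ do not involve $m$, so (A.6) holds for them without the factor $M_n$. The function $F$ is linear in the other two coordinates. Hence, for small $\varepsilon$ and large $n$,

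$$|D_n-\mathcal B_\lambda(x)b^2|\le C\varepsilon b^2M_n\quad\text{outside }\Omega_n,$$

and $EM_n=1+E|m(X)|<\infty$.

On $\Omega_n$ we use an identity of Jacobi (see Berman, 1988). The weighted least squares line through the points $(X_i,m(X_i))$ is the convex combination of the lines $L_{ij}$ through pairs of them, with weights proportional to $K(X_i)K(X_j)(X_i-X_j)^2$. Thus $|D_n|\le|m(x)|+\max_{i<j}|L_{ij}(x)|$, and $ED_n^2\le Cn^2$. By the Cauchy–Schwarz inequality and (A.5), the contribution of $\Omega_n$ is at most $Cn\Pr(\Omega_n)^{1/2}=o(b^2)$. Let $\varepsilon\to0$. □

### A.4. Proof of Theorem 2

Put $t_i=(X_i-x)/h$ and $Q(t)=(S_2-S_1t)/(S_0S_2-S_1^2)$. Then $\hat m(x|z)=n^{-1}\sum_iK(X_i)Q(t_i)Y_i$, so

$$nh\,Var\{\tilde m_\lambda(x)|\mathbf X\}=\frac hn\sum_{i=1}^n\big\langle K(X_i)Q(t_i)\big\rangle^2\sigma^2(X_i).$$

By Step 3 above, the coefficients of $Q$ are a.s. bounded. The right-hand side is therefore a combination, with a.s. bounded coefficients, of finitely many sample averages of $hK_zK_{z'}t^j\sigma^2$, where $j\le2$ and $z,z'$ are two of the three centers.

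As in (a), points outside $I$ contribute $o(1)$ a.s., because $E\sigma^2(X)<\infty$. As in (c), the summands on $I$ and their second moments are bounded by $C/h$. Each average is thus a.s. within $o(1)$ of $\int_IhK_zK_{z'}t^j\sigma^2f\,du$. This integral is bounded by (A.4), which proves the first claim.

Now let $x$ be fixed, write $\delta=lh$, and let $\phi$ be the standard normal density. By (A.3) and Step 3, $(S_0,S_1,S_2)\to f(x)(1,l,1+l^2)$ a.s., so $Q(t)\to(1+l^2-lt)/f(x)$. By Stirling's formula, $hK(x+ht)\to\phi(t-l)$. Dominated convergence, justified by (A.4), gives

$$nh\,Var\{\tilde m_\lambda(x)|\mathbf X\}\to\frac{\sigma^2(x)}{f(x)}\int\big\langle(1+l^2-lt)\phi(t-l)\big\rangle^2dt\quad a.s.$$

The product $\phi(t-l)\phi(t-l')$ equals $(2\sqrt\pi)^{-1}e^{-(l-l')^2/4}$ times the $N\{(l+l')/2,1/2\}$ density. So the pair $(l,l')$ contributes $(2\sqrt\pi)^{-1}$ times

$$e^{-(l-l')^2/4}\left[\left\{1+\frac{l(l-l')}2\right\}\left\{1+\frac{l'(l'-l)}2\right\}+\frac{ll'}2\right].$$

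For the pairs $(0,0)$, $(\pm\sqrt\rho,\pm\sqrt\rho)$, $(0,\pm\sqrt\rho)$ and $(\pm\sqrt\rho,\mp\sqrt\rho)$, this equals

$$1,\qquad1+\rho/2,\qquad(1+\rho/2)e^{-\rho/4},\qquad(1+3\rho/2+\rho^2)e^{-\rho},$$

respectively. Their total weights are $1$, $2\lambda^2$, $4\lambda$ and $2\lambda^2$, each divided by $(2\lambda+1)^2$. The weighted sum is $V(\lambda)$. □
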